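\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,times}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\HT}{P}

\title{The limits of active learning of sparse halfspaces\\ under stable distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study active learning of $t$-sparse homogeneous halfspaces in $\R^d$ to error $\epsilon$, under adversarial label noise of rate $\nu$. For isotropic log-concave data, \citet{Z18} showed that $t\cdot\polylog(d,\frac1\epsilon)$ labels suffice when $\nu$ is a small constant times $\epsilon$, and asked about $\alpha$-stable data. We prove that this guarantee extends to independent symmetric $\alpha$-stable attributes if and only if $\alpha>1$, and we determine what replaces it otherwise. In high dimension and up to logarithmic factors, the label complexity for $\alpha<1$ is $t+t(\nu^\alpha/\epsilon)^{1/(1-\alpha)}$. When $\nu=\Theta(\epsilon)$ this is $t/\epsilon$, the passive rate. For Cauchy attributes ($\alpha=1$) and $\nu=\mu\epsilon$, it is $t\,\epsilon^{-\mu/(1+\mu)}$, up to an additive $t^2$. The lower bounds are unconditional, and they hold for $t=2$ and against membership queries.
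\end{abstract}

\section{Introduction}

An active learner chooses which examples to have labeled, in the hope of needing far fewer labels than a passive learner. An attribute efficient learner needs a number of labels that depends mainly on the number $t$ of relevant attributes, and only weakly on the dimension $d$. \citet{Z18} achieved both goals in polynomial time for homogeneous halfspaces under isotropic log-concave distributions. That algorithm uses $t\cdot\polylog(d,\frac1\epsilon)$ labels, and it tolerates either adversarial noise of rate $\Omega(\epsilon)$ or bounded noise of a small constant rate.

How far can the distributional assumption be relaxed? Among the open problems of \citet{Z18} is whether such algorithms exist for $\alpha$-stable distributions, which are used as measurement ensembles in one-bit compressed sensing~\citep{L16}. These look like good candidates. All their one-dimensional projections have the same smooth, symmetric, unimodal shape, so thin bands around hyperplanes have the mass that margin-based methods expect.

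In this paper, we show that the answer changes at $\alpha=1$. Let $\nu$ be the adversarial noise rate, let $\epsilon$ be the target error, and suppose $d\ge\frac t\epsilon\ln\frac1\epsilon$.
\begin{enumerate}
\item If $\alpha<1$ and $\nu\le\epsilon/2$, the label complexity is $\tilde\Theta\big(t+t(\nu^\alpha/\epsilon)^{1/(1-\alpha)}\big)$. Exponential savings require $\nu=\tilde O(\epsilon^{1/\alpha})$. At $\nu=\Theta(\epsilon)$, label queries and even membership queries save only logarithmic factors over random examples.
\item If $\alpha=1$ and $\nu=\mu\epsilon$ with $\mu\in(0,1)$, the label complexity is $\tilde\Omega(t\,\epsilon^{-\mu/(1+\mu)})$ and $\tilde O(t\,\epsilon^{-\mu/(1+\mu)}+t^2)$. The constant in the noise rate thus determines an exponent: for fixed $t$, error $K\nu$ costs $\tilde\Theta(\nu^{-1/(K+1)})$ labels.
\item If $1<\alpha<2$, a polynomial time algorithm tolerates $\nu=\Omega(\epsilon)$ with $t\cdot\polylog(d,\frac1\epsilon)$ labels.
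\end{enumerate}
For every $\alpha\in(0,2)$, the same algorithm needs only $t\cdot\polylog(d,\frac1\epsilon)$ labels under small bounded noise. The two noise conditions, which share one proof in the log-concave case, are therefore exponentially separated when $\alpha\le1$.

The source of the threshold can be seen in two dimensions. Inside the band $|x_1|\le b$, the halfspaces $\sign(x_1)$ and $\sign(x_1+\rho x_j)$ disagree on mass of order $\E\min(\rho|x_j|,b)$. If $\E|x_j|<\infty$, most of their disagreement lies in a band of width $O(\rho)$, where labels are very informative. If $\alpha=1$, it is spread evenly over all dyadic widths between $\rho$ and $1$. If $\alpha<1$, most of it lies at constant distance from the boundary. In the last two cases an adversary can afford to erase the informative part. The lower bound must ensure that no other region reveals $j$, even after some relevant attributes have been found. The upper bounds show that no adversary does better.

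\section{Related work}

\paragraph{Attribute efficient active learning of halfspaces.}
The algorithm of \citet{Z18} combines margin-based sampling~\citep{BBZ07,BL13}, localized hinge loss minimization~\citep{ABL17} and hard thresholding. Later work handles any bounded noise rate below $\frac12$~\citep{ZSA20,ZL21}, gives a Perceptron-type algorithm for adversarial noise~\citep{S21}, and handles malicious noise~\citep{SZ21}. All of it assumes subexponential tails. Without sparsity, some heavier tails of finite variance are covered by \citet{BZ17} and, for passive learning, by \citet{DKTZ20}. Our algorithm keeps the outline of \citet{Z18}. It replaces the $\ell_1$ and $\ell_2$ constraints by a box that is learned from labels.

\paragraph{Lower bounds for active learning.}
Counting arguments~\citep{KMT93} give bounds logarithmic in $\frac1\epsilon$ for halfspaces. The $\nu^2/\epsilon^2$ bounds of \citet{K06} and \citet{BDL09} do not grow with $\frac1\epsilon$ when $\nu\le\epsilon$. Polynomial bounds are known for specially chosen marginals and for strongly biased halfspaces~\citep{D05,HY15}. The closest result is that of \citet{DKM24}: for biased halfspaces under the Gaussian distribution, label queries from a subexponential pool give little advantage over passive learning, while membership queries give a large one. Those polynomial bounds hold without noise. In our setting all targets are balanced, the noiseless problem is easy, and membership queries do not help. Our proof ends with the covering argument familiar from group testing with tests of bounded size~\citep{GGJZ19}.

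\paragraph{One-bit compressed sensing.}
\citet{L16} recovers the signs of a sparse vector from nonadaptive stable measurements with small $\alpha$, under random label flips. That method scores each coordinate on the examples where it is large, and our screening step uses the same idea. \citet{LSH13} study the disagreement probability of two halfspaces under stable distributions. Results for other heavy-tailed measurements~\citep{DM18,CKLG21} assume finite variance. We know of no earlier bounds for active learning under stable marginals with adversarial noise, apart from the generic ones in Table~\ref{tab}.

\begin{table}[t]
\centering\small
\begin{tabular}{lllll}
\toprule
Source & Setting & Lower bound & Upper bound & Efficient?\\
\midrule
Counting, VC theory & any $\alpha$, $\nu\le\epsilon/2$ & $\tilde\Omega(t)$ & $\tilde O(t/\epsilon)$ & No\\
This paper & $1<\alpha<2$, $\nu\le c\epsilon$ & $\tilde\Omega(t)$ & $\tilde O(t)$ & Yes\\
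This paper & $\alpha=1$, $\nu=\mu\epsilon$ & $\tilde\Omega(t\epsilon^{-\frac\mu{1+\mu}})$ & $\tilde O(t\epsilon^{-\frac\mu{1+\mu}}+t^2)$ & No\\
This paper & $\alpha<1$, $\nu\le c\epsilon^{1/\alpha}$ & $\tilde\Omega(t)$ & $\tilde O(t)$ & Yes\\
This paper & $\alpha<1$, $c\epsilon^{1/\alpha}\le\nu\le\epsilon/2$ & $\tilde\Omega(t(\nu^\alpha/\epsilon)^{\frac1{1-\alpha}})$ & $\tilde O(t(\nu^\alpha/\epsilon)^{\frac1{1-\alpha}})$ & No\\
\bottomrule
\end{tabular}
\caption{Labels needed for error $\epsilon$ under $\alpha$-stable marginals and $t$-sparse $\nu$-adversarial noise, when $d\ge\frac t\epsilon\ln\frac1\epsilon$.}
\label{tab}
\end{table}

\section{Preliminaries}

Fix $\alpha\in(0,2)$ and $2\le t\le d$. Let $Z$ have characteristic function $\E e^{isZ}=e^{-|s|^\alpha}$. Throughout, $D$ is a distribution of $(x,y)\in\R^d\times\{\pm1\}$ under which $x_1,\dots,x_d$ are independent copies of $Z$. We write $h_w(x)=\sign(w\cdot x)$ and $\err(h)=\P(h(x)\ne y)$. The letters $c,C$ denote positive constants that may change between occurrences. All constants depend only on $\alpha$, and on $\mu$ where it appears. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides factors $\polylog(d,\frac1\epsilon)$.

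We write $\|v\|=(\sum_j|v_j|^\alpha)^{1/\alpha}$, and ``unit vector'' refers to this quasi-norm. The variable $v\cdot x$ is distributed as $\|v\|Z$. The density $p$ of $Z$ is even, is largest at $0$, and satisfies~\citep{Z86}
\begin{equation}
c(1+|z|)^{-1-\alpha}\le p(z)\le C(1+|z|)^{-1-\alpha}. \label{eq:density}
\end{equation}
For $\alpha=1$ it is $\frac1{\pi(1+z^2)}$. The vector $v_J$ is $v$ with the entries outside $J$ set to zero. The vector $\HT_t(v)$ keeps the $t$ entries of largest magnitude, and it is a nearest $t$-sparse vector to $v$.

Since $\|\cdot\|^{\min(\alpha,1)}$ is subadditive, we have $\|v+v'\|\le C(\|v\|+\|v'\|)$, and a vector within a small constant of a unit vector has norm in $[\frac12,2]$. In place of the angle between nonzero vectors we use
\[ \theta(w,u)=\inf_{\lambda>0}\frac{\|w-\lambda u\|}{\|w\|}\in[0,1]. \]
The infimum is attained when it is below $1$. By the preceding remark, $\theta(u,w)\le C\theta(w,u)$.

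The noise conditions are those of \citet{Z18}.
\begin{definition}
$D$ has \emph{$t$-sparse $\nu$-adversarial noise} if $\err(h_u)\le\nu$ for some $t$-sparse $u\ne0$. It has \emph{$t$-sparse $\eta$-bounded noise} if, for some such $u$, $\P(y\ne h_u(x)\mid x)\le\eta$ for all $x$.
\end{definition}

An \emph{active} learner draws unlabeled examples and may request their labels. A \emph{membership query} learner may request the label of any point of $\R^d$.
\begin{definition}
A learner is an \emph{$(\epsilon,\nu,n)$-learner} if, for every $D$ with $t$-sparse $\nu$-adversarial noise, with probability at least $\frac23$ it makes at most $n$ queries and returns a classifier of error at most $\epsilon$. The classifier need not be a halfspace.
\end{definition}
\citet{Z18} measures excess error over the best halfspace. Error $\epsilon$ implies excess error at most $\epsilon$, and excess error $\epsilon$ implies error at most $\epsilon+\nu$.

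\section{Hard instances and algorithm}
\label{sec:construction}

\paragraph{The hard instances.}
The construction has parameters $\nu\in(0,\frac12]$, $\rho>0$ and $R\ge1$. Put
\[ k=t-1,\qquad \lambda=\rho k^{-1/\alpha},\qquad M=Rk^{1/\alpha},\qquad p_M=\P(|Z|>M),\qquad m=2edp_M+2\log_2\tfrac1\nu. \]
The target $u$ has $u_1=1$. On a uniformly random set $S\subseteq\{2,\dots,d\}$ of size $k$ its entries are independent uniform elements of $\{\pm\lambda\}$, and elsewhere they are zero. Let $\Gamma(x)=\{j\ge2:|x_j|>M\}$. The label of $x$ is
\[ f_u(x)=\begin{cases}\sign\big(x_1+\sum_{j\in\Gamma(x)}u_jx_j\big),&|\Gamma(x)|\le m,\\ \sign(x_1),&|\Gamma(x)|>m.\end{cases} \]
Thus an attribute other than the first affects the label only when it is huge, and only when few attributes are huge. Corrupting a band around $x_1=0$ would not be enough: after finding one relevant attribute, a learner could use it to cancel $x_1$ and reach the true boundary outside that band.

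\paragraph{The algorithm.}
Algorithm~\ref{alg} runs in epochs. Each epoch samples from a band around the current iterate $w$ and estimates the rescaled residual $v=(u-w)/r$, which satisfies $\|v\|\le1$. The unit ball of $\|\cdot\|$ is not convex for $\alpha<1$, and the hinge loss has heavy tails. We therefore first correlate the labels with the features
\[ \phi_{j,M}(x)=\sign(x_j)\,I(M\le|x_j|<2M),\qquad M\in\mathcal M=\{K_12^i: i\in\mathbb Z,\ 1\le2^i\le2(t/\zeta)^{1/\alpha}\}. \]
This yields a box $\prod_j[-\sigma_j,\sigma_j]$ with $\|\sigma\|=O(1)$ that nearly contains $v$. Over the box we minimize the convex loss
\[ L_a(x,y)=\Big(1-\frac{y\,(w/r+a)\cdot x}{\tau}\Big)_+\,I\Big(\max_j\sigma_j|x_j|\le\tau^{-1/\alpha}\Big). \]
The constants $K_0,K_1,\kappa,c_0,\tau,\zeta$ are fixed in Appendix~\ref{sec:epoch}.

\begin{algorithm}[t]
\caption{Active learning of sparse halfspaces under stable distributions}
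\label{alg}
\begin{algorithmic}[1]
\REQUIRE sparsity $t$, target radius $r_*$, failure probability $\delta$.
\STATE $w\gets0$, \ $k_0\gets\lceil\log_{1/\kappa}(1/r_*)\rceil$, \ $n\gets\lceil Ct\ln(dk_0/\delta)\rceil$.
\FOR{$r=1,\kappa,\kappa^2,\dots,\kappa^{k_0-1}$}
\STATE Draw labeled samples $S_1,S_2$ of size $n$ from $D$ conditioned on $B=\{x:|w\cdot x|\le K_0r\}$.
\STATE For each $j$, let $M_j$ be the least $M\in\mathcal M$ with $2M|w_j|\le1$ and $|\E_{S_1}[y\,\phi_{j,M}(x)]|\ge2c_0M^{-\alpha}$, or $\infty$ if there is none. Set $\sigma_j\gets4K_1|w_j|+2K_1/M_j$.
\STATE Let $\hat a$ minimize $\E_{S_2}L_a$ over $a\in\prod_j[-\sigma_j,\sigma_j]$, up to additive error $\tau$.
\STATE $w\gets\HT_t(w+r\hat a)/\|\HT_t(w+r\hat a)\|$.
\ENDFOR
\RETURN $w$.
\end{algorithmic}
\end{algorithm}

\section{Label complexity bounds}

Our main result is the following lower bound.

\begin{theorem}\label{thm:lower}
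Let $\epsilon$ be below a sufficiently small constant. Every membership query $(\epsilon,\nu,n)$-learner satisfies the following.
\begin{enumerate}
\item If $\alpha<1$ and $0\le\nu\le\epsilon$, then $n\ge c\min\big\{t+t(\nu^\alpha/\epsilon)^{1/(1-\alpha)},\ d/\ln\frac1\epsilon\big\}$.
\item If $\alpha=1$ and $\nu=\mu\epsilon$ for a fixed $\mu\in(0,1)$, then $n\ge\frac{c}{\ln(1/\epsilon)}\min\big\{t\,\epsilon^{-\mu/(1+\mu)},\ d/\ln\frac1\epsilon\big\}$.
\end{enumerate}
\end{theorem}

The next two theorems show that the range of $\alpha$ and both exponents are optimal. Let $\psi(r)$ equal $r$ if $\alpha>1$, $r\ln(e/r)$ if $\alpha=1$, and $r^\alpha$ if $\alpha<1$.

\begin{theorem}\label{thm:alg}
For each $\alpha\in(0,2)$ there are $\mu_1,\mu_2>0$ with the following property. Let $r_*,\delta\in(0,\frac12]$, and let $D$ have $t$-sparse $\mu_1r_*$-adversarial noise or $t$-sparse $\mu_2$-bounded noise. With probability $1-\delta$, Algorithm~\ref{alg} returns a $t$-sparse unit vector $w$ with
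\[ \theta(w,u)\le r_*\quad\text{and}\quad\P(h_w\ne h_u)\le C\psi(r_*). \]
It uses $O\big(t\ln\frac{d\ln(e/r_*)}\delta\ln\frac1{r_*}\big)$ labels. Its expected number of unlabeled examples and arithmetic operations is polynomial in $d$, $1/r_*$ and $\ln\frac1\delta$.
\end{theorem}

\begin{theorem}\label{thm:upper}
Let $\epsilon$ be below a sufficiently small constant. There is an active $(\epsilon,\nu,n)$-learner that returns a $t$-sparse halfspace, with
\begin{enumerate}
\item $n=\tilde O\big(t+t(\nu^\alpha/\epsilon)^{1/(1-\alpha)}\big)$, if $\alpha<1$ and $\nu\le\epsilon/2$;
\item $n=\tilde O\big(t\,\epsilon^{-\mu/(1+\mu)}+t^2\big)$, if $\alpha=1$ and $\nu=\mu\epsilon$ for a fixed $\mu\in(0,1)$.
\end{enumerate}
\end{theorem}

The learners of Theorem~\ref{thm:upper} search over supports and are not computationally efficient. Theorem~\ref{thm:alg} is proved in Appendix~\ref{sec:epoch}, and Theorem~\ref{thm:upper} in Appendices~\ref{sec:small} and~\ref{sec:cauchy}.

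\begin{corollary}
Fix $\alpha\in(0,2)$. The following holds if and only if $\alpha>1$: for some constant $\mu>0$, excess error $\epsilon$ can be reached under $t$-sparse $\mu\epsilon$-adversarial noise with $t\cdot\polylog(d,\frac1\epsilon)$ labels. When it holds, polynomial time suffices.
\end{corollary}
\begin{proof}
For $\alpha>1$, apply Theorem~\ref{thm:alg} with $r_*=c\epsilon$. For $\alpha\le1$, such a learner has error at most $(1+\mu)\epsilon$. With $t=2$ and $d=\lceil\epsilon^{-2}\rceil$, Theorem~\ref{thm:lower} shows that it needs $\Omega(1/\epsilon)$ labels if $\alpha<1$, and $\tilde\Omega(\epsilon^{-\mu/(1+2\mu)})$ labels if $\alpha=1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We use two lemmas about the instances of Section~\ref{sec:construction}. The first bounds their noise rate.

\begin{lemma}\label{lem:noise}
For every target $u$ in the construction, $\P(f_u\ne h_u)$ is at most $\nu^2+C\rho R^{1-\alpha}$ if $\alpha<1$, and at most $\nu^2+\frac{2\rho}{\pi^2}(\ln R+2)$ if $\alpha=1$.
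\end{lemma}
\begin{proof}
The variable $|\Gamma(x)|$ is binomial with mean at most $dp_M$. Hence
\begin{equation}
\P(|\Gamma(x)|>m)\le(edp_M/m)^m\le2^{-m}\le\nu^2. \label{eq:many}
\end{equation}
Fix $x_2,\dots,x_d$ with $|\Gamma(x)|\le m$. Then $f_u$ and $h_u$ are threshold functions of $x_1$, and their thresholds differ by $|\sum_{j\in S\setminus\Gamma(x)}u_jx_j|$. By symmetry of $Z$,
\[ \P(f_u\ne h_u)\le\nu^2+p(0)\,\lambda\,\E\Big|\sum_{j\in S}x_jI(|x_j|\le M)\Big|. \]
If $\alpha<1$, the expectation is at most $CkM^{1-\alpha}$ by \eqref{eq:density}, and $\lambda kM^{1-\alpha}=\rho R^{1-\alpha}$. If $\alpha=1$, split each term at $|x_j|=k$. The parts below $k$ have mean zero and total variance at most $2k^2/\pi$, so they contribute at most $k$. The parts in $(k,kR]$ contribute at most $\frac{2k}\pi\ln R$. Multiplying by $p(0)\lambda=\rho/(\pi k)$ gives the claim.
\end{proof}

The second lemma shows that few queries leave most of the support hidden, and that this forces a large error. Let $q=\P(|x_2|>M,\ |x_1|<\lambda|x_2|)$.

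\begin{lemma}\label{lem:hide}
Let $\xi\in(0,1)$ and $kp_M\le1$. Suppose that a learner makes at most $n\le\xi(d-1)/(10m)$ membership queries to $f_u$. With probability at least $0.45$ over $u$ and the learner's randomness, its output has error at least $\frac12(1-\xi)(1-kp_M)\,kq-\nu^2$.
\end{lemma}
\begin{proof}
Unlabeled examples are independent of $u$, so we may fix them and the learner's coins. When $x$ is queried and $|\Gamma(x)|\le m$, reveal $u_j$ for all $j\in\Gamma(x)$. The revealed entries determine all answers, and there are at most $nm$ of them. Given the entries revealed so far, the others are exchangeable. Therefore, for each $i$, the probability that an $i$th entry is revealed and lies in $S$ is at most $k/(d-1)$. Let $H$ be the part of $S$ that is never revealed. Then $\E|S\setminus H|\le\xi k/10$, so $|H|\ge(1-\xi)k$ with probability at least $0.9$.

Let $u'$ be $u$ with the entries in $H$ negated. The learner has the same run on $u$ and $u'$, so $u\mapsto u'$ is a measure-preserving involution that preserves $H$ and the output. For $j\in H$, consider the event that $S\cap\Gamma(x)=\{j\}$ and $|x_1|<\lambda|x_j|$. These events are disjoint, and each has probability at least $(1-kp_M)q$. On each of them $f_u(x)\ne f_{u'}(x)$, unless $|\Gamma(x)|>m$. By \eqref{eq:many},
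\[ \P(f_u\ne f_{u'})\ge|H|(1-kp_M)q-\nu^2. \]
The error of the output is at least half of this for one of $f_u$ and $f_{u'}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may stop the learner after $n$ queries. By \eqref{eq:density}, $kp_M\le CR^{-\alpha}$. Suppose the parameters make the noise rate at most $\nu$ and the error in Lemma~\ref{lem:hide} larger than $\epsilon$. Since $0.45>\frac13$, it follows that
\begin{equation}
n>\frac{\xi(d-1)}{10m}\ge c\,\xi\min\Big\{tR^\alpha,\ \frac d{\ln(1/\nu)}\Big\}. \label{eq:queries}
\end{equation}

\paragraph{Case 1: $\alpha<1$.} Take $\xi=\frac12$, and let $R_0\ge1$ be a constant such that $R\ge R_0$ implies $kp_M\le\frac12$. If also $\rho R\le1$, then $1/\lambda\ge M\ge1$, and
\[ kq\ge k\,\P(|x_1|<1)\,\P(|x_2|>1/\lambda)\ge ck\lambda^\alpha=c\rho^\alpha. \]
The error in Lemma~\ref{lem:hide} is then at least $c_1\rho^\alpha-\nu^2$, for a constant $c_1\le1$. For a small constant $c_2\le1$, set
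\[ \rho=(2\epsilon/c_1)^{1/\alpha},\qquad R=(c_2\nu/\rho)^{1/(1-\alpha)}. \]
Then $\rho R=(c_1c_2\nu/2\epsilon)^{1/(1-\alpha)}\le1$, and $R^\alpha$ is a constant multiple of $(\nu^\alpha/\epsilon)^{1/(1-\alpha)}$.

Suppose $R\ge R_0$. The noise rate is at most $\nu^2+Cc_2\nu\le\nu$, and the error is at least $2\epsilon-\nu^2>\epsilon$. Also $\nu\ge\rho\ge\epsilon^{1/\alpha}$, so \eqref{eq:queries} proves the claim.

If $R<R_0$, it suffices to show $n\ge ct$, which follows by the usual counting argument. There are $e^{t/8}$ vectors in $\{\pm1\}^t$ with pairwise Hamming distance at least $t/4$. Any two have $\theta\ge4^{-1/\alpha}$, so by Lemma~\ref{lem:angle} their halfspaces disagree with probability more than $2\epsilon$. On a uniformly random noiseless target from this set, $n$ binary answers give success probability at most $2^ne^{-t/8}$. Since also $n\ge1$, we get $n\ge ct$.

\paragraph{Case 2: $\alpha=1$.} Let $\gamma=\mu/(1+\mu)$ and $\ell=\ln\frac1\nu$. Take $\xi=1/\ell$ and $R=\nu^{-\gamma}$, and define $\rho$ by
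\[ \omega:=\frac{2\rho}{\pi^2}=\frac\nu{\gamma\ell+3}. \]
By Lemma~\ref{lem:noise}, the noise rate is at most $\nu^2+\omega(\gamma\ell+2)\le\nu$. Since $\lambda M=\rho R\le1$, Lemma~\ref{lem:cauchy} gives
\[ \tfrac12kq\ \ge\ \tfrac k2\,\P\big(\rho R\le|x_1|\le1,\ \lambda|x_2|>|x_1|\big)\ \ge\ \omega\Big(\ln\frac1{\rho R}-C\Big)\ \ge\ \omega\big((1-\gamma)\ell+\ln\ell-C\big). \]
Both $\xi$ and $kp_M$ are at most $1/\ell$, and $\nu^2\le\omega$. So the error in Lemma~\ref{lem:hide} obeys the same lower bound with a larger $C$. On the other hand, $\epsilon=\nu/\mu=\omega((1-\gamma)\ell+3/\mu)$. For small $\epsilon$ the term $\ln\ell$ makes the error exceed $\epsilon$, and \eqref{eq:queries} completes the proof.
\end{proof}

\section{Conclusions and future work}

Under stable marginals, attribute efficient active learning with logarithmic dependence on $\frac1\epsilon$ survives adversarial noise of order $\epsilon$ exactly when the attributes have a finite mean. We leave three questions open.
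\begin{itemize}
\item Can the bounds of Theorem~\ref{thm:upper} be attained in polynomial time? For $\alpha<1$, Algorithm~\ref{alg} does so only in the range $\nu\le c\epsilon^{1/\alpha}$.
\item Can the term $t^2$ be removed for $\alpha=1$? It matters only when $t>\epsilon^{-\mu/(1+\mu)}$.
\item Does a finite mean mark the threshold for other product distributions with smooth unimodal densities?
\end{itemize}

\begin{thebibliography}{99}\small
\bibitem[Awasthi et~al.(2017)]{ABL17} P.~Awasthi, M.-F. Balcan, and P.~M. Long. The power of localization for efficiently learning linear separators with noise. \emph{Journal of the ACM}, 2017.
\bibitem[Balcan et~al.(2007)]{BBZ07} M.-F. Balcan, A.~Broder, and T.~Zhang. Margin based active learning. In \emph{COLT}, 2007.
\bibitem[Balcan and Long(2013)]{BL13} M.-F. Balcan and P.~M. Long. Active and passive learning of linear separators under log-concave distributions. In \emph{COLT}, 2013.
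\bibitem[Balcan and Zhang(2017)]{BZ17} M.-F. Balcan and H.~Zhang. Sample and computationally efficient learning algorithms under s-concave distributions. In \emph{NIPS}, 2017.
\bibitem[Beygelzimer et~al.(2009)]{BDL09} A.~Beygelzimer, S.~Dasgupta, and J.~Langford. Importance weighted active learning. In \emph{ICML}, 2009.
\bibitem[Boucheron et~al.(2005)]{BBL05} S.~Boucheron, O.~Bousquet, and G.~Lugosi. Theory of classification: a survey of some recent advances. \emph{ESAIM: Probability and Statistics}, 2005.
\bibitem[Chinot et~al.(2021)]{CKLG21} G.~Chinot, F.~Kuchelmeister, M.~L\"offler, and S.~van de Geer. AdaBoost and robust one-bit compressed sensing. arXiv:2105.02083, 2021.
\bibitem[Dasgupta(2005)]{D05} S.~Dasgupta. Coarse sample complexity bounds for active learning. In \emph{NIPS}, 2005.
\bibitem[Diakonikolas et~al.(2024)]{DKM24} I.~Diakonikolas, D.~M. Kane, and M.~Ma. Active learning of general halfspaces: label queries vs membership queries. In \emph{NeurIPS}, 2024. arXiv:2501.00508.
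\bibitem[Diakonikolas et~al.(2020)]{DKTZ20} I.~Diakonikolas, V.~Kontonis, C.~Tzamos, and N.~Zarifis. Non-convex SGD learns halfspaces with adversarial label noise. In \emph{NeurIPS}, 2020.
\bibitem[Dirksen and Mendelson(2018)]{DM18} S.~Dirksen and S.~Mendelson. Non-Gaussian hyperplane tessellations and robust one-bit compressed sensing. arXiv:1805.09409, 2018.
\bibitem[Gandikota et~al.(2019)]{GGJZ19} V.~Gandikota, E.~Grigorescu, S.~Jaggi, and S.~Zhou. Nearly optimal sparse group testing. \emph{IEEE Transactions on Information Theory}, 2019.
\bibitem[Hanneke and Yang(2015)]{HY15} S.~Hanneke and L.~Yang. Minimax analysis of active learning. \emph{JMLR}, 2015.
\bibitem[K\"a\"ari\"ainen(2006)]{K06} M.~K\"a\"ari\"ainen. Active learning in the non-realizable case. In \emph{ALT}, 2006.
\bibitem[Kulkarni et~al.(1993)]{KMT93} S.~R. Kulkarni, S.~K. Mitter, and J.~N. Tsitsiklis. Active learning using arbitrary binary valued queries. \emph{Machine Learning}, 1993.
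\bibitem[Li(2016)]{L16} P.~Li. One scan 1-bit compressed sensing. In \emph{AISTATS}, 2016. arXiv:1503.02346.
\bibitem[Li et~al.(2013)]{LSH13} P.~Li, G.~Samorodnitsky, and J.~Hopcroft. Sign stable projections, sign Cauchy projections and chi-square kernels. arXiv:1308.1009, 2013.
\bibitem[Shen(2021)]{S21} J.~Shen. On the power of localized Perceptron for label-optimal learning of halfspaces with adversarial noise. In \emph{ICML}, 2021.
\bibitem[Shen and Zhang(2021)]{SZ21} J.~Shen and C.~Zhang. Attribute-efficient learning of halfspaces with malicious noise: near-optimal label complexity and noise tolerance. In \emph{ALT}, 2021.
\bibitem[Zhang(2018)]{Z18} C.~Zhang. Efficient active learning of sparse halfspaces. In \emph{COLT}, 2018. arXiv:1805.02350.
\bibitem[Zhang and Li(2021)]{ZL21} C.~Zhang and Y.~Li. Improved algorithms for efficient active learning halfspaces with Massart and Tsybakov noise. In \emph{COLT}, 2021.
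\bibitem[Zhang et~al.(2020)]{ZSA20} C.~Zhang, J.~Shen, and P.~Awasthi. Efficient active learning of sparse halfspaces with arbitrary bounded noise. In \emph{NeurIPS}, 2020.
\bibitem[Zolotarev(1986)]{Z86} V.~M. Zolotarev. \emph{One-dimensional Stable Distributions}. American Mathematical Society, 1986.
\end{thebibliography}

\appendix

\section{Guarantee of the algorithm at each epoch}
\label{sec:epoch}

Let $K_0$ be the constant of Lemma~\ref{lem:angle}. Choose $\kappa\le\min(\frac12,1/K_0)$ so small that vectors within $\kappa$ of a unit vector have norm in $[\frac12,2]$. The constants $K_1$ and $c_0$ are chosen in Step~1 below, and $\tau$ in Step~4. We put $Q=\tau^{-1/\alpha}$ and $\zeta=\tau^{4+\alpha}/Q^2$. In the next proof, $c$ and $C$ do not depend on $\tau$. The constant in the sample size $n$ is chosen last.

\begin{lemma}\label{lem:epoch}
Suppose an epoch starts either with $(w,r)=(0,1)$, or with a $t$-sparse unit vector $w$ such that $\theta(w,u)\le r\le\kappa$. Suppose also that $\P(y\ne h_u\mid B)\le\zeta$. With probability $1-\delta/k_0$, the epoch ends with a $t$-sparse unit vector $w^+$ such that $\theta(w^+,u)\le\kappa r$.
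\end{lemma}
\begin{proof}
Rescale $u$ so that $\|u-w\|\le r$ and $\|u\|\in[\frac12,2]$. Then $v=(u-w)/r$ is $2t$-sparse and $\|v\|\le1$. We have $h_u(x)=\sign((w/r+v)\cdot x)$, and $|w\cdot x|/r\le K_0$ on $B$. Write $\P_B,\E_B$ for conditioning on $B$. By Lemma~\ref{lem:band}, or directly if $w=0$, we have $cr\le\P(B)\le Cr$ and
\begin{equation}
\P_B(|a\cdot x|>s)\le C(\|a\|/s)^\alpha,\qquad \E_B\Big(\sum_jg_j(x_j)\Big)^2\le C\sum_j\E g_j(Z)^2. \label{eq:cond}
\end{equation}
The second bound holds for bounded odd functions $g_j$, provided that $g_j=0$ if $|w_j|^\alpha>\frac12$.

\paragraph{Step 1: large residual entries are visible.}
Call $(j,M)$ \emph{admissible} if $M\in\mathcal M$ and $2M|w_j|\le1$. Take $K_1\ge4K_0$ large. Since $M\ge K_1$, admissibility implies $|w_j|^\alpha\le\frac12$, and also $\|w_{-j}\|\ge\frac12$ if $w\ne0$. Here $w_{-j}$ is $w$ with entry $j$ set to zero.

Condition on $x_j=z$, where $M\le|z|<2M$. If $w\ne0$, the event $B$ says that $w_{-j}\cdot x$ lies in a subinterval of $[-2,2]$ of length $2K_0r$. By Lemma~\ref{lem:band}, or by independence if $w=0$,
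\[ \P(B\mid x_j=z)\ge c\,\P(B),\qquad \P\big(|v_{-j}\cdot x|>K_1/2\ \big|\ B,\,x_j=z\big)\le CK_1^{-\alpha}\le\tfrac14. \]
If $|v_j|M\ge K_1$, then $h_u(x)=\sign(v_jz)$ with conditional probability at least $\frac34$. Hence there is a constant $c_0>0$ such that every admissible pair with $|v_j|M\ge K_1$ satisfies
\begin{equation}
\sign(v_j)\,\E_B[h_u\,\phi_{j,M}]\ge\tfrac12\P_B(\phi_{j,M}\ne0)\ge4c_0M^{-\alpha}. \label{eq:signal}
\end{equation}

\paragraph{Step 2: the box is small and nearly contains $v$.}
By \eqref{eq:cond}, $\E_B\phi_{j,M}^2\le CM^{-\alpha}$. Also $M^\alpha\le Ct/\zeta$ for $M\in\mathcal M$. By Bernstein's inequality, with probability $1-\delta/(3k_0)$, all admissible pairs satisfy
\[ \big|\E_{S_1}[y\phi_{j,M}]-\E_B[y\phi_{j,M}]\big|\le c_0M^{-\alpha}. \]
Let $\Lambda=\sum_jM_j^{-\alpha}$ and $F=\sum_{j:M_j<\infty}\pm\phi_{j,M_j}$, where each sign is that of $\E_B[y\phi_{j,M_j}]$. By Cauchy--Schwarz and \eqref{eq:cond}, $c_0\Lambda\le\E_B[yF]\le\sqrt{C\Lambda}$. So $\Lambda\le C$, which gives
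\[ \|\sigma\|\le C\qquad\text{and}\qquad|\supp\sigma|\le Ct/\zeta. \]

Let $U=\{j:|v_j|>\sigma_j\}$ and $U'=\{j\in U:|v_j|^\alpha\ge\zeta/t\}$. For $j\in U'$, choose $M_j'\in\mathcal M$ with $K_1\le|v_j|M'_j<2K_1$. The pair $(j,M'_j)$ is admissible, because $|v_j|>4K_1|w_j|$. It failed the test in line~4, because otherwise $\sigma_j\ge2K_1/M'_j>|v_j|$. Comparing with \eqref{eq:signal},
\[ \sign(v_j)\,\E_B[(h_u-y)\,\phi_{j,M'_j}]\ge c_0(M'_j)^{-\alpha}. \]
Sum over $U'$, and put $\Lambda'=\sum_{j\in U'}(M'_j)^{-\alpha}$. Since $\E_B(h_u-y)^2\le4\zeta$, Cauchy--Schwarz and \eqref{eq:cond} give $c_0\Lambda'\le\sqrt{C\zeta\Lambda'}$. Thus $\Lambda'\le C\zeta$, and
\[ \|v_U\|^\alpha\le(2K_1)^\alpha\Lambda'+2\zeta\le C\zeta. \]

\paragraph{Step 3: hinge loss minimization.}
The vector $\bar v=v-v_U$ lies in the box. Let $G=\{x:\max_j\sigma_j|x_j|\le Q\}$. By \eqref{eq:cond} and a union bound, $\P_B(G^c)\le C\|\sigma\|^\alpha Q^{-\alpha}\le C\tau$.

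On $G$ we have $\bar v\cdot x=\sum_jg_j(x_j)$, where $g_j(z)=\bar v_jz\,I(\sigma_j|z|\le Q)$. These functions satisfy $|g_j|\le Q$, and $\E g_j(Z)^2\le C\sigma_j^\alpha Q^{2-\alpha}$ by \eqref{eq:density}. At most one index has $|w_j|^\alpha>\frac12$. We bound its term by $Q$ and apply \eqref{eq:cond} to the rest, which gives $\E_BL_{\bar v}^2\le CQ^2/\tau^2$.

The event that $y\ne h_u(x)$ or $|v_U\cdot x|>\tau$ has $\P_B$-probability at most $C\zeta\tau^{-\alpha}$. Outside it, $L_{\bar v}\le2I(|u\cdot x|\le2\tau r)$, and this has conditional mean at most $C\tau$. Therefore
\[ \E_BL_{\bar v}\le C\tau+C(Q/\tau)\sqrt{\zeta\tau^{-\alpha}}\le C\tau. \]
On $B$, the loss $L_{\bar v}$ is at most $CQt/(\zeta\tau)$. By Bernstein's inequality, $\E_{S_2}L_{\bar v}\le C\tau$ with probability $1-\delta/(3k_0)$, and then $\E_{S_2}L_{\hat a}\le C\tau$.

Let $u'=w+r\hat a$. The loss $L_{\hat a}$ dominates the indicator of $G\cap\{y\,u'\cdot x\le0\}$. Given $S_1$, these events form a class of VC dimension at most $Ct/\zeta$. The additive VC bound gives $\P_B(G,\ y\,u'\cdot x\le0)\le C\tau$ with probability $1-\delta/(3k_0)$. For small $\tau$, this implies $u'\ne0$ and $\P_B(h_{u'}\ne h_u)\le C\tau$.

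\paragraph{Step 4: hard thresholding.}
Lemma~\ref{lem:angle} gives $\min(K_0r,\theta(u',u))\le C\tau r$. For small $\tau$ this means $\theta(u',u)\le C\tau r$. Rescale $u'$ and $u$ so that $\|u'\|=1$ and $\|u'-u\|\le C\tau r$. Since $u$ is $t$-sparse, $\|\HT_t(u')-u'\|\le\|u-u'\|$. Hence $\|\HT_t(u')\|\ge\frac12$ and $\|\HT_t(u')-u\|\le C\tau r$. So $\theta(w^+,u)\le C\tau r$, which is at most $\kappa r$ for a small enough constant $\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Every epoch has $r\ge r_*$, so $\P(B)\ge cr_*$. With $\mu_1=c\zeta$ and $\mu_2=\zeta$, either noise condition gives $\P(y\ne h_u\mid B)\le\zeta$. Lemma~\ref{lem:epoch} and induction give $\theta(w,u)\le\kappa^{k_0}\le r_*$, and Lemma~\ref{lem:band}(d) bounds the disagreement. The algorithm uses $2nk_0$ labels. Rejection sampling takes $O(1/r_*)$ draws per label in expectation. In the variables $a_j/\sigma_j$, line~5 minimizes a convex function with partial derivatives bounded by $Q/\tau$ over a cube, so the projected subgradient method solves it in polynomial time.
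\end{proof}

\section{The matching upper bound for $\alpha<1$}
\label{sec:small}

The learner repeatedly minimizes the empirical error in a band of fixed width $b$ around its current hypothesis. The quantity $\theta$ is too coarse to track its progress. Instead, normalize $\|u\|=1$ and define
\[ \Phi_b(v)=\sum_j\min\big\{|u_j|^{\alpha-1}|v_j|,\ b^{1-\alpha}|v_j|^\alpha\big\}, \]
where the first entry of the minimum is $\infty$ if $u_j=0$. For $\beta\le b$ we have
\begin{equation}
\Phi_\beta(v)\ge(\beta/b)^{1-\alpha}\,\Phi_b(v). \label{eq:scale}
\end{equation}
The next two lemmas relate $\Phi_b(v)$ to the disagreement between $h_u$ and $h_{u+v}$.

\begin{lemma}\label{lem:phiup}
For $0<\beta\le b\le1$ and $\nu\in(0,\frac12]$,
\[ \P(|u\cdot x|\le\beta,\ |v\cdot x|>b)\le C\frac\beta b\,\Phi_b(v),\qquad \P(h_{u+v}\ne h_u)\le C\nu+C\,\Phi_1(v)\ln\frac1\nu. \]
\end{lemma}
\begin{proof}
Let $X=u_jx_j$ and $X'=u\cdot x-X$, with scales $m=|u_j|$ and $m'$, where $m^\alpha+m'^\alpha=1$. We first show that for all $s>0$,
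\begin{equation}
\E[\,|X|\,;\ |X+X'|\le s\,]\le Cm^\alpha\min(s,s^{1-\alpha}). \label{eq:first}
\end{equation}
Suppose that $s\ge1$ or $m^\alpha\le\frac12$, and put $\bar s=\max(s,1)$. By \eqref{eq:density}, $\P(|z+X'|\le s)$ is at most $C\min(s,1)$ for all $z$, and at most $Cs|z|^{-1-\alpha}$ for $|z|\ge2\bar s$. The density of $X$ is at most $Cm^\alpha|z|^{-1-\alpha}$. So the left side of \eqref{eq:first} is at most $Cm^\alpha(\min(s,1)\bar s^{1-\alpha}+s\bar s^{-2\alpha})$, as required. If $s<1$ and $m^\alpha>\frac12$, use $|X|\le1+|X'|$ and apply the previous case with the roles of $X$ and $X'$ exchanged.

Next, integrating the tail bound of Lemma~\ref{lem:band}(b), or of \eqref{eq:density} if $s>1$, gives for all $s,b>0$
\[ \E[\min(|v_jx_j|,b)\,;\ |u\cdot x|\le s]\le C\min(s,1)\,b^{1-\alpha}|v_j|^\alpha. \]
Since $I(|v\cdot x|>b)\le b^{-1}\sum_j\min(|v_jx_j|,b)$, the two bounds yield
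\[ \P(|u\cdot x|\le s,\,|v\cdot x|>b)\le\frac Cb\sum_j\min\big\{\min(s,s^{1-\alpha})|u_j|^{\alpha-1}|v_j|,\ \min(s,1)\,b^{1-\alpha}|v_j|^\alpha\big\}. \]
Taking $s=\beta$ gives the first claim. For the second, disagreement implies $|u\cdot x|\le|v\cdot x|$. The region $|u\cdot x|\le\nu$ has mass at most $C\nu$. The region $b<|u\cdot x|\le2b$ contributes at most $C\min(1,b^{-\alpha})\Phi_1(v)$, by the last display with $s=2b$. Sum over $b=2^i\nu$, $i\ge0$.
\end{proof}

\begin{lemma}\label{lem:philow}
There is a constant $A$ such that the following holds. If $\rho:=\|v\|=\theta(u,u+v)$ and $A\rho\le\beta\le1$, then $\P(h_{u+v}\ne h_u,\ |u\cdot x|\le\beta)\ge c\,\Phi_\beta(v)$.
\end{lemma}
\begin{proof}
Assume $\rho>0$. Let $s\in[A\rho,\beta]$ and $J=J(s)=\{j:|v_j|\ge As|u_j|\}$. Then $\|u_J\|\le\|v_J\|/(As)\le A^{-2}$, so $\|u_{J^c}\|\ge\frac12$ for large $A$. By \eqref{eq:density},
\[ \P(v_J\cdot x<-2s,\ |u_J\cdot x|\le1)\ge(c-CA^{-\alpha})(\|v_J\|/s)^\alpha. \]
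Fix $x_J$ in this event. Lemma~\ref{lem:band}(a,b), applied to $u_{J^c}$, gives
\[ \P\big(s/2<u\cdot x\le s,\ |v_{J^c}\cdot x|\le s\ \big|\ x_J\big)\ge(c-CA^{-\alpha})s. \]
When both events occur, $(u+v)\cdot x<0<u\cdot x$. Fix $A$ large and let $s$ range over the values $\beta2^{-i}\ge A\rho$. The resulting events are disjoint, so the probability in the lemma is at least
\[ c\sum_j|v_j|^\alpha\sum_{s:\,j\in J(s)}s^{1-\alpha}. \]
If $v_j\ne0$ and $|v_j|\ge2A^2\rho|u_j|$, the inner sum includes a value $s\ge\min\{\beta,|v_j|/(2A|u_j|)\}$. So $j$ contributes a constant times its term in $\Phi_\beta(v)$. The remaining terms of $\Phi_\beta(v)$ sum to at most $2A^2\rho\sum_j|u_j|^\alpha=2A^2\rho$. By Lemma~\ref{lem:angle} with $w=u$, the probability in the lemma is also at least $c\rho$. Averaging the two bounds finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}, part 1]
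Increasing $\nu$ if necessary, assume $\nu\ge\epsilon^{1/\alpha}$, and let $\ell=\ln\frac1\nu$. For large constants $K$ and $K'$, set
\[ b=\max\big\{K\nu,\ (K'\ell\nu/\epsilon)^{1/(1-\alpha)}\big\}. \]
It suffices to learn with $\tilde O(tb/\nu)$ labels. If $b>1$, passive empirical risk minimization does so, by Lemma~\ref{lem:vc}. So let $b\le1$.

Start from the output $w$ of Algorithm~\ref{alg} with $r_*=\nu/\mu_1$, and repeat the following round $\lceil\log_2\frac1\nu\rceil$ times. Sample from $B=\{x:|w\cdot x|\le4b\|w\|\}$, and replace $w$ by a nonzero $t$-sparse empirical risk minimizer $w'$. Since $\P(B)\le Cb$, Lemma~\ref{lem:vc} with $\xi=\nu$ shows that $\tilde O(tb/\nu)$ labels ensure
\begin{equation}
\P(h_{w'}\ne h_u,\ x\in B)\le C\nu. \label{eq:erm}
\end{equation}
We choose the failure probabilities so that all steps succeed together with probability $\frac23$.

We claim that all iterates satisfy $\theta(u,w)\le K_2\nu$, for a constant $K_2$ independent of $K$. This holds initially. Given it for $w$, rescale $w$ so that $w=u+v$ with $\|v\|=\theta(u,w)$. For large $K$ we have $\|w\|\ge\frac12$, so $B\supseteq\{|w\cdot x|\le2b\}$, and also $2b\ge K_0\|v\|$. Lemma~\ref{lem:angle} and \eqref{eq:erm} give $\min(2b,\theta(w',u))\le C\nu$. For large $K$ the minimum is not $2b$, and the claim follows.

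Write $w'=u+v'$ in the same way, and let $\beta=\chi b$ for a small constant $\chi$. Take $K\ge AK_2/\chi$, so that Lemma~\ref{lem:philow} applies to $v'$. A point with $|u\cdot x|\le\beta$ lies in $B$ unless $|v\cdot x|>b$. By \eqref{eq:scale}, Lemma~\ref{lem:philow}, \eqref{eq:erm} and Lemma~\ref{lem:phiup},
\[ c\chi^{1-\alpha}\Phi_b(v')\ \le\ \P(h_{w'}\ne h_u,\ |u\cdot x|\le\beta)\ \le\ C\nu+C\chi\,\Phi_b(v). \]
The constants here do not depend on $\chi$. For small $\chi$ we obtain $\Phi_b(v')\le C\nu+\frac12\Phi_b(v)$. Initially $\Phi_b(v)\le\|v\|^\alpha\le1$, so the last iterate has $\Phi_b(v)\le C\nu$. By \eqref{eq:scale} it has $\Phi_1(v)\le C\nu b^{\alpha-1}$. By Lemma~\ref{lem:phiup} its error is at most $C\ell\nu b^{\alpha-1}$, which is at most $\epsilon$ for large $K'$.
\end{proof}

\section{The matching upper bound for $\alpha=1$}
\label{sec:cauchy}

Here a constant factor lost in the error would change the exponent. We therefore use the band only to collect a short list $T$ of attributes. If the part of $u$ outside $T$ goes unnoticed, then the adversary has paid to hide it in the band, and this limits the cost of ignoring it.

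\begin{proof}[Proof of Theorem~\ref{thm:upper}, part 2]
Let $\gamma=\mu/(1+\mu)<\frac12$, $\ell=\ln\frac1\nu$, $b_0=\nu\ell^5$ and $b=\nu^{1-\gamma}\ell^8$. There are three stages, and each is run with failure probability $\frac19$.

\paragraph{Stage 1: localization.} Run Algorithm~\ref{alg} with target radius $r=\nu/\mu_1$. It returns a $t$-sparse unit vector $w$, and we rescale $u$ so that $\|u-w\|\le r$. By Theorem~\ref{thm:alg}, $\err(h_w)\le C\nu\ell$.

\paragraph{Stage 2: collecting attributes.} Let $B=\{x:b_0\le|w\cdot x|\le b\}$. For $t$-sparse $a$ with $\|a\|\le r$, define
\[ F_a=\{x\in B:|a\cdot x|\ge|w\cdot x|/2\},\qquad g(a)=\P(x\in F_a,\ y\ne h_w(x)). \]
Each $F_a$ is the trace on $B$ of a union of two sparse affine halfspaces in the features $x/|w\cdot x|$. These events therefore have VC dimension $O(t\ln d)$. By Lemma~\ref{lem:vc}, $\tilde O(tb/\nu)=\tilde O(t\epsilon^{-\gamma})$ labels from $B$ give estimates $\hat g$ such that, for all $a$,
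\[ \hat g(a)\ge2\nu/\ell\ \Rightarrow\ g(a)\ge\nu/\ell,\qquad \hat g(a)<2\nu/\ell\ \Rightarrow\ g(a)\le4\nu/\ell. \]
Start with $T=\supp w$. While some $a$ supported outside $T$ has $\hat g(a)\ge2\nu/\ell$, add $\supp a$ to $T$.

Let $a_1,\dots,a_N$ be the first $N$ vectors chosen. These vectors and $w$ have disjoint supports, so their inner products with $x$ are independent. For $i\ne j$ this gives $\P(F_{a_i}\cap F_{a_j})\le C\int_{b_0}^\infty(r/s)^2ds\le C\nu\ell^{-5}$. By Bonferroni's inequality,
\[ N\nu/\ell-CN^2\nu\ell^{-5}\le\err(h_w)\le C\nu\ell. \]
This is false for $N=\lceil\ell^3\rceil$ and large $\ell$. Hence the loop stops with $|T|\le t(1+\ell^3)$.

\paragraph{The list is good enough.} We claim that $\err(h_{u_T})\le\epsilon-\nu/\ell$. Let $a=u-u_T$ and $\rho=\|a\|$. Since $\supp w\subseteq T$, both $\rho$ and $\|u_T-w\|$ are at most $r$. The variables $X=u_T\cdot x$ and $Y=a\cdot x$ are independent and Cauchy. Up to a null set, $h_u$ and $h_{u_T}$ disagree on $\Delta=\{XY<0,\ |Y|>|X|\}$. If $\rho\le\nu/\ell^2$, then $\P(\Delta)\le C\nu/\ell$ by Lemma~\ref{lem:cauchy}, and the claim follows because $\mu<1$.

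Otherwise, Lemma~\ref{lem:cauchy} gives $\P(\Delta)\le\omega(\ell+2\ln\ell+C)$, where $\omega=2\rho/(\pi^2\|u_T\|)$. Let
\[ \Delta'=\Delta\cap\{2b_0\le|X|\le b/2\}\cap\{|(w-u_T)\cdot x|\le|X|/2\}. \]
Since $Y$ is independent of $x_T$, Lemma~\ref{lem:band}(b) shows that the last condition removes mass at most $Cr\rho/s$ from the range $s\le|X|\le2s$. In total it removes at most $Cr\rho/b_0\le\rho$. By Lemma~\ref{lem:cauchy}, for large $\ell$,
\[ \P(\Delta')\ge\omega(\gamma\ell+3\ln\ell-C)\ge\gamma'\,\P(\Delta),\qquad\text{where }\gamma'=\gamma+\frac{\ln\ell}\ell<\frac12. \]
On $\Delta'$ we have $x\in F_a$ and $h_w=h_{u_T}\ne h_u$. Because the loop stopped, $g(a)\le4\nu/\ell$. Therefore $z=\P(\Delta,\ y\ne h_u)$ satisfies
\[ \gamma'\,\P(\Delta)-4\nu/\ell\le z\le\nu. \]
It follows that
\[ \err(h_{u_T})=\err(h_u)+\P(\Delta)-2z\le\nu+\Big(\frac1{\gamma'}-2\Big)z+\frac{C\nu}\ell\le\Big(\frac1{\gamma'}-1\Big)\nu+\frac{C\nu}\ell. \]
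Since $1/\gamma'-1\le1/\mu-c(\ln\ell)/\ell$, the claim holds for large $\ell$.

\paragraph{Stage 3: learning on the list.} Let $W$ be the set of $t$-sparse vectors supported in $T$ and within distance $r$ of $w$. It contains $u_T$. Every halfspace from $W$ agrees with $h_w$ outside
\[ B'=\{x:|w\cdot x|\le r\max\nolimits_{j\in T}|x_j|\}. \]
By Lemma~\ref{lem:band}(d) and a union bound, $\P(B')\le C|T|\nu\ell$. Apply Lemma~\ref{lem:vc} with $\xi=c\nu/\ell^2$. With $\tilde O(t|T|)=\tilde O(t^2)$ labels from $B'$, an empirical risk minimizer over $W$ has error at most $\err(h_{u_T})+\nu/\ell\le\epsilon$.
\end{proof}

\section{Auxiliary lemmas}

The first lemma says that conditioning on a band does not make tails heavier.

\begin{lemma}\label{lem:band}
Let $\|w\|\in[\frac12,2]$, let $\mathcal I\subseteq[-2,2]$ be an interval, and let $E=\{w\cdot x\in\mathcal I\}$.
\begin{enumerate}
\item[(a)] $c|\mathcal I|\le\P(E)\le C|\mathcal I|$.
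\item[(b)] $\P(E,\ |v\cdot x|>s)\le C|\mathcal I|(\|v\|/s)^\alpha$ for all $v$ and all $s>0$.
\item[(c)] Let $g_1,\dots,g_d$ be bounded odd functions, with $g_j=0$ if $|w_j|^\alpha>\|w\|^\alpha/2$. Then $\E[(\sum_jg_j(x_j))^2;E]\le C|\mathcal I|\sum_j\E g_j(Z)^2$.
\item[(d)] If $\|v\|\le r\le1$, then $\P(|w\cdot x|\le|v\cdot x|)\le C\psi(r)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from \eqref{eq:density}. Call a set $J$ \emph{light} if $\|w_J\|^\alpha\le\|w\|^\alpha/2$. For light $J$, the density of $w\cdot x$ given $x_J$ is at most $C$. Hence
\begin{equation}
\E[g(x_J);E]\le C|\mathcal I|\,\E g(x_J)\qquad\text{for all }g\ge0. \label{eq:dom}
\end{equation}
Reorder the coordinates so that $|w_1|\ge|w_2|\ge\cdots$. The sets $J_1=\{2,4,\dots\}$ and $J_2=\{3,5,\dots\}$ are light, because each of their elements is dominated by its predecessor, which lies outside the set.

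If $\{1\}$ is light as well, then (b) and (c) follow by splitting each sum over the three sets and applying \eqref{eq:dom}. If it is not, then $g_1=0$, so (c) still follows. Moreover, in that case $|x_1|\le C(1+|w_{J_1}\cdot x|+|w_{J_2}\cdot x|)$ on $E$. By (a) and \eqref{eq:dom}, $\P(E,|x_1|>z)\le C|\mathcal I|z^{-\alpha}$ for all $z>0$, and (b) follows too.

For (d), the region $|w\cdot x|\le r$ contributes at most $Cr$, and the region $|w\cdot x|>1$ contributes at most $Cr^\alpha$. By (b), the region $s<|w\cdot x|\le2s$ contributes at most $Cs(r/s)^\alpha$. Sum over $s=2^ir\le1$.
\end{proof}

The next lemma is a stable counterpart of the basic fact behind margin-based learning~\citep{BBZ07,BL13}: small disagreement within a band forces a small angle.

\begin{lemma}\label{lem:angle}
There is a constant $K_0\ge1$ such that the following holds. Let $\|u\|\in[\frac12,2]$, let $w\in\R^d$ be arbitrary (possibly zero), and let $b\ge K_0\|u-w\|$. Then every $u'\ne0$ satisfies
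\[ \P(h_{u'}\ne h_u,\ |w\cdot x|\le b)\ge c\min\{b,\theta(u',u)\}. \]
\end{lemma}
\begin{proof}
Assume $\|u'\|=1$, and let $\lambda u$ be a nearest point to $u'$ on the line $\R u$. Then $|\lambda|\le C$. Write $u'=\lambda u+\rho e$, where $\rho\ge0$ and $e$ is a unit vector at distance $1$ from that line. (If $\rho=0$, any such $e$ will do.) For $\xi\in\R^2$ we have $\|\xi_1u+\xi_2e\|\ge|\xi_2|$, and the quasi-triangle inequality then gives
\[ c\|\xi\|_2\le\|\xi_1u+\xi_2e\|\le C\|\xi\|_2. \]
The pair $(u\cdot x,e\cdot x)$ has characteristic function $\exp(-\|\xi_1u+\xi_2e\|^\alpha)$. By Fourier inversion, its density is at least $c$ at the origin and is $C$-Lipschitz. So the density is at least $c_3$ on $[-c_3,c_3]^2$, for some constant $c_3>0$.

Let $s=c_4\min\{b,\theta(u',u)\}$ for a small constant $c_4$, and let $G=\{0<u\cdot x<s,\ e\cdot x<-c_3/2\}$. Then $\P(G)\ge c_3^2s/2$. On $G$ we have $u'\cdot x<0$. This is clear if $\lambda\le0$. If $\lambda>0$, then $\theta(u',u)=\rho$, and $u'\cdot x<\rho(Cc_4-c_3/2)\le0$. Finally, a point of $G$ with $|w\cdot x|>b$ has $|(u-w)\cdot x|>b/2$. By Lemma~\ref{lem:band}(b), such points have mass at most $CsK_0^{-\alpha}$, which is at most $\P(G)/2$ for large $K_0$.
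\end{proof}

\begin{lemma}\label{lem:cauchy}
Let $X,Y$ be independent Cauchy variables with scales $m\in[\frac12,2]$ and $\rho\in(0,1]$. Put $\omega=2\rho/(\pi^2m)$ and $\Delta=\{XY<0,\ |Y|>|X|\}$. For $\rho\le s_1\le s_2\le1$,
\[ \P(\Delta,\ s_1\le|X|\le s_2)=\omega\Big(\ln\frac{s_2}{s_1}+O(1)\Big),\qquad \P(\Delta)=\omega\Big(\ln\frac1\rho+O(1)\Big). \]
Dropping the condition $XY<0$ doubles both probabilities.
\end{lemma}
\begin{proof}
The first probability is $\int_{s_1}^{s_2}\frac{2m}{\pi^2(m^2+s^2)}\arctan\frac\rho s\,ds$. On $[\rho,1]$ the integrand is $\frac\omega s\big(1+O(s^2+\rho^2/s^2)\big)$. The ranges $s<\rho$ and $s>1$ contribute $O(\rho)$. The last assertion follows from the symmetry of $Y$.
\end{proof}

The last lemma is the relative deviation inequality of Vapnik and Chervonenkis~\citep[see][Theorem~5.1]{BBL05}, applied to $D$ conditioned on a region. It covers the error sets of $t$-sparse halfspaces, whose VC dimension is $O(t\ln d)$.

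\begin{lemma}\label{lem:vc}
Let $B\subseteq\R^d$, and let $\mathcal A$ be a class of subsets of $B\times\{\pm1\}$ with VC dimension at most $V$, where $V\ge1$. Draw $n\ge2$ labeled examples conditioned on $B$, and let $\hat\P(A)$ be $\P(B)$ times the empirical frequency of $A$. If $\xi\ge C\,\P(B)(V\ln n+\ln\frac1\delta)/n$, then with probability $1-\delta$,
\[ |\hat\P(A)-\P(A)|\le\sqrt{\P(A)\xi}+\xi\qquad\text{for all }A\in\mathcal A. \]
On this event, a minimizer $\hat A$ of $\hat\P$ satisfies $\P(\hat A)\le\P(A)+C(\sqrt{\P(A)\xi}+\xi)$ for all $A\in\mathcal A$.
\end{lemma}

\end{document}
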